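# Universal Dynamics inside the Rydberg Blockade

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform chain of identical atoms in the Rydberg blockade regime is described by the PXP model. It has two global controls, the Rabi frequency and the detuning. Hu *et al.* recently showed that these controls cannot produce the cluster Hamiltonian. Here we determine what they can produce. On every open chain of at least seven atoms, they generate the full special unitary group of each reflection sector of the blockaded Hilbert space. One more control makes the chain universal on that space exactly when it breaks reflection. Both statements fail for four, five and six atoms. We also prove that the two native controls suffice for efficient quantum computation. Starting with all atoms in the ground state, a chain of $O(n)$ atoms runs any $n$-qubit circuit of $G$ gates to error $\varepsilon$ with $O(nG\,(nG/\varepsilon)^\eta)$ global pulses, for any fixed $\eta>0$. No second species, superatom, local addressing or patterned initial state is needed.

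## I. Introduction

The blockaded chain is among the most studied analog quantum simulators [2,3]. Hu *et al.* [1] identified reflection as the obstruction to universality for a globally driven Ising chain. They also proved a limitation of the blockade regime: PXP controls cannot generate $\sum_j Z_{j-1}X_jZ_{j+1}$, because this Hamiltonian excites neighboring atoms. That argument concerns only targets that violate the blockade. It leaves a natural question: **which dynamics that respect the blockade can the two global controls produce?**

Global quantum computation goes back to Lloyd and Benjamin [4]. Uniform Ising chains compute efficiently when simultaneous single-qubit rotations are available [5], but the blockade forbids such rotations. For blockaded atoms, the closest result is due to Cesa and Pichler [6]. Their scheme uses $O(nG)$ pulses on $O(n^2)$ atoms of two species, in a two-dimensional layout containing superatoms. Related schemes reduce the space overhead or the number of drives by using engineered inhomogeneities or an addressable site [7]. On the algebraic side, hidden symmetries can obstruct global controllability [8]. For the PXP chain, low-order commutators have been used to study scars [9] and to engineer effective hopping [10]. We know of no earlier determination of its dynamical Lie algebra.

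In this work we determine that algebra, and we show that the uniform single-species chain is an efficient quantum computer with linear space overhead. Both proofs treat configurations as words and commutators as rewriting rules. Neither relies on numerical computation.

## II. Universal quantum computation under blockade

### A. What the two controls generate

Consider $L$ atoms. Let $\mathcal H$ be spanned by the configurations with no two adjacent excitations. Write $n_j$ for the occupation of atom $j$, and put $P_j=1-n_j$ and $P_0=P_{L+1}=1$. The Hamiltonian is

$$H(t)=\frac{\Omega(t)}2H_\Omega-\Delta(t)H_\Delta,\qquad H_\Omega=\sum_{j=1}^LP_{j-1}X_jP_{j+1},\qquad H_\Delta=\sum_{j=1}^Ln_j .$$

This is the PXP system of Ref. [1], with its two undriven end atoms in the ground state. Both controls commute with the reflection $R$, whose eigenspaces we call $\mathcal H_\pm$.

**Theorem 1 (Controllability of the blockaded chain).** *Let $L\ge7$.*

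*(a) The dynamical Lie algebra is*

$$\langle iH_\Omega,iH_\Delta\rangle_{\rm Lie}=\mathfrak{su}(\mathcal H_+)\oplus\mathfrak{su}(\mathcal H_-)\oplus\mathbb R\,iN_0,$$

*where $N_0$ acts on each sector as the mean eigenvalue of $H_\Delta$ in that sector.*

*(b) For a Hermitian operator $H_{\rm break}$ on $\mathcal H$, the algebra $\langle iH_\Omega,iH_\Delta,iH_{\rm break}\rangle_{\rm Lie}$ contains $\mathfrak{su}(\mathcal H)$ if and only if $RH_{\rm break}R\ne H_{\rm break}$.*

*For $L=4,5,6$, both statements are false.*

Call $e^{-i\theta H_\Omega}$ and $e^{-i\theta H_\Delta}$, with $|\theta|\le\pi$, *pulses*. Conjugation by $e^{i\pi H_\Delta}$ reverses the sign of $H_\Omega$, so $\Omega\ge0$ suffices. By Theorem 1, every element of $SU(\mathcal H_+)\times SU(\mathcal H_-)$ is a finite product of pulses. In particular, every reflection-even blockaded state can be prepared from $|0\cdots0\rangle$. No proper subspace of a sector, whether built from scars or otherwise, survives arbitrary driving once $L\ge7$.

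The exceptional lengths come from hidden invariant subspaces. Label a configuration by its excited atoms. The states

$$|1\rangle+|2\rangle-|3\rangle-|4\rangle\quad(L=4),\qquad |13\rangle-|16\rangle+|46\rangle-|24\rangle+|25\rangle-|35\rangle\quad(L=6)\tag{1}$$

have a definite excitation number and are annihilated by $H_\Omega$. Every pulse sequence therefore fixes them up to a phase.

### B. Efficient computation with one species and one laser

Controllability alone gives no useful bound on the number of pulses. Our second result provides one, and it needs no symmetry-breaking control.

**Theorem 2 (Efficient universality).** *For every $\eta>0$ there is a constant $C_\eta$ with the following property. Let a circuit of $G\ge1$ Hadamard, $T$ and controlled-$Z$ gates map $|0^n\rangle$ to $\sum_b\psi_b|b\rangle$. Let $L\ge64n+1000$ and $0<\varepsilon<1$. Then a sequence of at most*

$$C_\eta\,nG\,(LnG/\varepsilon)^{\eta}$$

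*pulses takes $|0\cdots0\rangle$ to within distance $\varepsilon$ of*

$$\sum_{b,b'}\psi_b\psi_{b'}\,|b;b'\rangle,$$

*up to a global phase. Here $|b;b'\rangle$ is a configuration in which atom $32i-21$ has occupation $b_i$ and its mirror image has occupation $b'_i$.*

The controlled-$Z$ gates may act on arbitrary pairs. The two halves of the chain run independent copies of the circuit, so one image of the atoms gives two samples. The pulse sequence is assembled from a finite library of effective Hamiltonians that does not depend on $L$ or on the circuit. In particular, the cluster dynamics excluded in Ref. [1] can be run in encoded form without leaving the blockade regime.

## III. Discussion and Outlook

Theorems 1 and 2 show that, beyond six atoms, the blockade constraint and reflection are the only obstructions to global control, apart from a phase between the two sectors. The spatial structure that earlier architectures build into the hardware can instead be written by the pulses, starting from the ends of the chain.

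Theorem 2 is asymptotic. Its commutators have fixed but large depth, so $C_\eta$ is enormous, and the construction is not a laboratory protocol. It also assumes an ideal blockade. Interaction tails acting within $\mathcal H$ can only enlarge the Lie algebra of Theorem 1, but our compilation does not correct for them. Finding short pulses, for example with the direct optimal control method of Ref. [1], is a natural next step. We have not treated rings, larger blockade radii or two-dimensional lattices.

## IV. Methods

### A. Proof ideas for Theorem 1

An excited atom covers its two adjacent bonds. A blockaded configuration is therefore a word in dimers $d$ and monomers $m$, and the drive is the rewriting rule $mm\leftrightarrow d$. Commutators of rules are again combinations of rules. This calculus is a version of the spin-chain Lie algebra of Lee and Rajeev [11].

We find combinations of commutators that never cut a run of dimers in its interior. They show that an invariant subspace containing all words that start with $d^{k+1}$ also contains those that start with $d^k$, with a few exceptions that we treat separately. The argument resembles the infection method of local control theory [12], although no site is addressed here. It proves that $\mathcal H_\pm$ are irreducible. Elements of rank one then identify the Lie algebra. The details are in Appendices A and B.

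### B. Proof ideas for Theorem 2

One element of the algebra writes a recognizable marker into any long enough empty interval. Its commutator with its adjoint is diagonal on sparse configurations and measures the gaps between excitations. Filtering the drive by these gaps lets us create an excitation at a prescribed distance from its neighbor.

The empty middle of the chain then supports two stacks, one growing from each end. On each stack we write a tape and a movable head. The use of a head follows Ref. [4], and the use of the chain's ends to break translation symmetry follows Ref. [5]. The details are in Appendix C.

---

# Supplementary Material

## Appendix A: Notation and Preliminaries

The chain has $\ell=L+1$ bonds, counting the two outer ones. An excited atom covers two bonds and is written $d$. An uncovered bond is written $m$. The basis of $\mathcal H$ thus consists of all words of width $\ell$, where $|m|=1$ and $|d|=2$. The reflection sends a word $u$ to its reverse $\bar u$.

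| Symbol | Meaning |
|---|---|
| $[u\vert v]$ | for words of equal width, the *rule* that replaces one occurrence of $v$ by $u$, summed over occurrences |
| $\{u\vert v\}$ | $[u\vert v]+[\bar u\vert\bar v]$, even when the two terms coincide |
| $\langle u\rangle$ | $[u\vert m^{\vert u\vert}]$ |
| $\{u\}$ | $\langle u\rangle+\langle\bar u\rangle$ |
| $E_k$, $F_k$ | $\langle d^k\rangle$ and its adjoint |

Note that $[u|v]^\dagger=[v|u]$. Put $E=E_1$, $F=F_1$ and $N=[d|d]$. Then $H_\Omega=E+F$, $H_\Delta=N$ and $[N,H_\Omega]=E-F$.

Let $\mathfrak g$ be the space of complex Lie polynomials in $H_\Omega,H_\Delta$, with coefficients independent of $L$. Each of its elements acts on every chain. The space $\mathfrak g$ contains $E,F,N$ and is closed under adjoints.

**Lemma 1 (Commutator of rules).** *For $X=[u|v]$ and $X'=[u'|v']$, define*

$$X\circ X'=\sum\,[xuy\,|\,x'v'y'].$$

*The sum runs over all equalities of words $xvy=x'u'y'$ in which the displayed $v$ and $u'$ share at least one letter and together cover the word. Then $[X,X']=X\circ X'-X'\circ X$ on every chain.*

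*Proof.* In a term of $XX'$, the copy of $v$ read by $X$ either meets the copy of $u'$ just written or is disjoint from it. The terms of the first kind form $X\circ X'$. In the others, the two rules act at disjoint places of the original word. These cancel against the same terms of $X'X$. ∎

The local terms of $E$ commute and square to zero. This gives a direct recipe for

$$e^{tE}[u|v]e^{-tE}=\sum_j\frac{t^j}{j!}\operatorname{ad}_E^j[u|v].$$

Replace any set of dimers of $v$ by $mm$, with a factor $-t$ for each. Then write any set of disjoint new dimers on the monomers of $u$, with a factor $t$ for each. A new dimer may overhang an end of $u$ by one bond, in which case an $m$ is appended to that end of $v$.

**Lemma 2 (Basic elements).** *The space $\mathfrak g$ contains every $E_k$ and the following operators:*

$$\begin{aligned}
K&=\{dm|md\}-[mm|mm],\\
M&=[dd|mdm]-\{dm\},\\
T_k&=\{d^{k+1}|mdm^{2k-1}\}-\{dmd^{k-1}\}-\{md^k\}\qquad(k\ge1),\\
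K'&=\{ddm|mdd\}-\{dmm|mdm\}-\{mdm|dmm\}-\{dmm|mmd\}\\&\qquad-\{dm|dm\}-\{dm|md\}+2[m^3|m^3],\\
A&=\{dmm\}-\{dm^3\}+\{dmd|dm^3\}+\{dmmd|mdm^3\},\\
Y&=\langle dmmd\rangle .
\end{aligned}$$

*Proof.* Lemma 1 gives $[E,F]=N+K$. It also gives

$$E_k\circ K=\{d^{k+1}|mdm^{2k-1}\}-\{md^k\}-(2k-1)E_k,\qquad K\circ E_k=\{dmd^{k-1}\}.$$

Hence $T_k=[E_k,K]+(2k-1)E_k$, and $M=T_1/2\in\mathfrak g$. Next, $[M,E]=3E_2$, and $[M,E_k]=2E_{k+1}$ for $k\ge2$. So all $E_k$ and $T_k$ lie in $\mathfrak g$. We have $K'=[M,F]$, because

$$\begin{aligned}
\big[[dd|mdm],F\big]&=\{ddm|mdd\}-\{dmm|mdm\},\\
\big[\{dm\},F\big]&=\{dm|dm\}+\{dm|md\}+\{mdm|dmm\}+\{dmm|mmd\}-2[m^3|m^3].
\end{aligned}$$

Finally, put

$$\Theta=[ddd|mddm]-\{ddm|m^3d\}-\{ddm|mdmm\}-\{dmd|mdmm\}-\{dd|dmm\}+\langle mdm\rangle .$$

The recipe above gives

$$\begin{aligned}
\tfrac12[E,K']+2M&=\Theta+2\{dmm\},\\
\tfrac16\operatorname{ad}_E^3F_2&=\Theta+\{dmm\}+\{dm^3\}-\{dmd|dm^3\}-\{dmmd|mdm^3\},\\
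\tfrac1{24}\operatorname{ad}_E^4F_2&=-\{ddd|mdm^3\}+\{ddm\}+2\langle dmd\rangle+E_2+\langle dmmd\rangle .
\end{aligned}$$

The first line minus the second is $A$. The third line equals $-T_2+E_2+Y$. ∎

## Appendix B: Controllability of the blockaded chain

Here we prove Theorem 1. Until Step 5, assume $L\ge7$ and put $\nu=\lfloor\ell/2\rfloor\ge4$. Write $|j\rangle=m^{j-1}dm^{L-j}$. Let $U$ be the smallest subspace that contains $|1\rangle$ and $|L\rangle$ and is invariant under $E,F,N$. It is also invariant under $\mathfrak g$ and $R$.

**Proof sketch.** Step 1 reduces the irreducibility of $\mathcal H_\pm$ to the claim $U=\mathcal H$. Steps 2 and 3 prove that claim. Step 4 identifies the Lie algebra. Step 5 treats the symmetry-breaking control and the short chains.

### Step 1: One excitation

**Lemma 3.** *The space $U$ contains every $|j\rangle$. Any operator commuting with $E,F,N$ agrees on $U$ with $a+bR$ for some scalars $a,b$.*

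*Proof.* Work on the span of the $|j\rangle$. Let $\Gamma$ be the adjacency matrix of the path. Let $\beta$ and $\beta'$ project onto the sites $\{1,L\}$ and $\{2,L-1\}$. Then

$$\begin{gathered}
\{dm|md\}=\Gamma,\qquad\{dm|dm\}=2-\beta,\qquad\{dmm|mmd\}=\Gamma^2-2+\beta,\\
\{dmm|mdm\}+\{mdm|dmm\}=2\Gamma-\beta\Gamma-\Gamma\beta,\\
[mm|mm]=L-3+\beta,\qquad[m^3|m^3]=L-5+2\beta+\beta'.
\end{gathered}$$

It follows that

$$K=\Gamma-\beta-(L-3),\qquad K'=-(\Gamma-\beta)^2-3(\Gamma-\beta)+2(\beta+\beta')+2(L-5).$$

Repeated application of $K$ to $|1\rangle$ proves the first claim.

On this subspace, the unital associative algebra generated by $K$ and $K'$ contains $\Pi=\beta+\beta'$. It then contains $\Pi K(1-\Pi)K\Pi=\beta'$, and hence $\beta$. Since $EF$ is the all-ones matrix, $\beta EF\beta-\beta$ exchanges $|1\rangle$ and $|L\rangle$.

An operator $C$ commuting with $E,F,N$ therefore preserves the span of $|1\rangle,|L\rangle$ and acts on it as $a+bR$. The kernel of $C-a-bR$ is invariant, so it contains $U$. ∎

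### Step 2: Shortening a run of dimers

**Lemma 4.** *Let $p=d^k$ with $k\ge0$ and $r=\ell-2k\ge2$. Suppose that $U$ contains all words beginning with $pd$. Then $U$ contains all words beginning with $p$, except possibly $pm^r$ when $r\in\{2,3,5\}$.*

*Proof.* Let $s$ denote any word of the appropriate width, possibly empty. Write $\equiv$ for equality modulo words already known to lie in $U$.

First, $K(pdms)\equiv pmds$. So all words beginning with $pmd$ lie in $U$.

Next, put $w=d^{k-1}mddms$ if $k\ge1$, and $w=0$ if $k=0$. Then

$$K(pmdms)\equiv w+pm^2ds,\qquad K'(pdmms)\equiv w-pm^2ds .$$

Subtracting gives $pm^2ds\in U$.

Now use

$$A^\dagger=\{m^4|dmm\}-\{m^5|dm^3\}+\{dm^3|dmd\}+\{mdm^3|dmmd\},\qquad Y^\dagger=[m^6|dmmd].$$

None of these rules reads $dd$. A term that alters the prefix $pd$ must therefore start reading at its last letter. In order, we obtain

$$A^\dagger(pdmds)\equiv pm^3ds,\qquad A^\dagger(pdmmds)\equiv pm^4ds,\qquad Y^\dagger(pdmmds)\equiv pm^6s .$$

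Then $E(pm^7s)\equiv pm^5ds$. The only remaining word is $pm^r$ with $r\le5$. For $r=4$ it equals $A^\dagger(pdmm)$. ∎

### Step 3: Irreducibility

**Proposition 5.** *We have $U=\mathcal H$. Consequently $\mathcal H_+$ and $\mathcal H_-$ are irreducible.*

*Proof.* If $2k+r=\ell$ and $\ell>2r+2$, then Lemma 3 gives

$$d^km^r=E_{k-1}(m^{2k-2}dm^r)\in U.\tag{B1}$$

We show by downward induction on $k$ that $U$ contains all words beginning with $d^k$. Equation (B1) starts the induction at $k=\nu$. It also supplies the exceptional word of Lemma 4 for $r=2$, for $r=3$ (where $\ell\ge9$), and for $r=5$ when $\ell\ge13$.

It remains to treat $r=5$ with $\ell=9$ or $11$, that is, $k=2$ or $3$. At this stage $U$ contains all words beginning with $d^k$, except possibly $d^km^5$. Put $q=d^{k-1}$ and $\delta_i=qm^idm^{5-i}$. We must show that $\delta_0\in U$. We have $qm^7=Y^\dagger(qdmmdm)\in U$, and therefore

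$$(M+2E)(qm^7)=\delta_0+\delta_5\in U.\tag{B2}$$

For $\ell=9$, the word $\delta_5$ is a palindrome, so (B2) gives $\delta_0-R\delta_0\in U$. Also $F_2(ddmdd)=\delta_0+R\delta_0\in U$. Hence $\delta_0\in U$.

For $\ell=11$, the following vectors lie in $U$:

$$\begin{aligned}
E(qm^7)&=\delta_0+\dots+\delta_5,& A(qm^7)&=\delta_1+\delta_2+\delta_3,\\
A^\dagger(qdmdmm)&=2\delta_0+\delta_3,& A^\dagger(qdmmdm)&=\delta_0+\delta_1+\delta_3+\delta_4 .
\end{aligned}$$

The first row and (B2) give $\delta_4\in U$. The second row then gives $\delta_1-\delta_0\in U$, so $\delta_1+\delta_5\in U$. Finally, $F_2(d^3md^2)=\delta_0+R(\delta_1+\delta_5)$ lies in $U$, and so does $\delta_0$.

The induction reaches $k=0$, which gives $U=\mathcal H$. By Lemma 3, the commutant of $E,F,N$ is spanned by $1$ and $R$. These generators are closed under adjoints, so both sectors are irreducible. ∎

### Step 4: Identifying the Lie algebra

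We use Cartan's classification of irreducible algebras of infinite type, in the following form [13]. *Let $V$ be a finite-dimensional complex vector space. An irreducible complex Lie subalgebra of $\mathfrak{gl}(V)$ that contains an operator of rank one is $\mathfrak{sl}(V)$ or $\mathfrak{sp}(V)$, possibly with the scalars added.*

**Lemma 6.** *The image of $\mathfrak g$ on each of $\mathcal H_\pm$ contains an operator of rank one.*

*Proof.* The operator $E_\nu$ annihilates every word except $m^\ell$, so it has rank one on $\mathcal H_+$.

On $\mathcal H_-$, write $w^-=w-\bar w$. If $\ell=2\nu+1$, take $X=E_{\nu-1}$. Its only nonzero values on the basis vectors $w^-$ are

$$|1\rangle^-\mapsto(d^\nu m)^-+(dmd^{\nu-1})^-,\qquad|2\rangle^-\mapsto-(d^\nu m)^- .$$

Its nonzero squared singular values are $(3\pm\sqrt5)/2$.

If $\ell=2\nu$, take $X=E_{\nu-2}$. Words with two or more dimers are sent to zero or to the palindrome $d^\nu$. The only nonzero values on $\mathcal H_-$ are

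$$\begin{gathered}
|1\rangle^-\mapsto(d^{\nu-1}mm)^-+(dmd^{\nu-2}m)^-+(dmmd^{\nu-2})^-,\\
|2\rangle^-\mapsto(mdmd^{\nu-2})^-,\qquad|3\rangle^-\mapsto-(d^{\nu-1}mm)^- .
\end{gathered}$$

For $\nu\ge4$, the four distinct vectors $w^-$ on the right are nonzero and orthogonal. The nonzero squared singular values are therefore $1$ and $2\pm\sqrt2$.

In both cases $X^2=0$ on $\mathcal H_-$, and the nonzero singular values $s_i$ are distinct. Each term $s_i|a_i\rangle\langle b_i|$ of the singular value decomposition is then an eigenvector of $\operatorname{ad}_{[X,X^\dagger]}$ with eigenvalue $2s_i^2$. A polynomial in this map, applied to $X$, isolates one term. ∎

*Proof of Theorem 1(a).* Suppose that the image of $\mathfrak g$ on a sector were symplectic up to scalars. Then the spectrum of $N$ on that sector would be symmetric about its midpoint, with multiplicities. Counting words and palindromes gives these multiplicities, in order of increasing excitation number:

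| | $\mathcal H_+$ | $\mathcal H_-$ |
|---|---|---|
| $\ell=2\nu+1$ | $1,\ \dots,\ \lceil(\nu+1)/2\rceil$ | $\nu,\ \dots,\ \lfloor(\nu+1)/2\rfloor$ |
| $\ell=2\nu$ | $1,\ \nu,\ \dots,\ \lfloor(\nu+1)^2/4\rfloor,\ 1$ | $\nu-1,\ \dots,\ \lfloor\nu^2/4\rfloor$ |

None of the sequences is symmetric when $\nu\ge4$. By Proposition 5, Lemma 6 and the classification, each image contains $\mathfrak{sl}(\mathcal H_\pm)$.

The image of $\mathfrak g$ on $\mathcal H$ is closed under adjoints, so its derived algebra is semisimple. That derived algebra maps onto both $\mathfrak{sl}(\mathcal H_+)$ and $\mathfrak{sl}(\mathcal H_-)$. These simple algebras are not isomorphic, since $\dim\mathcal H_+>\dim\mathcal H_-$. The derived algebra is therefore their direct sum. It contains $E=[N,E]$ and $F=-[N,F]$, so only the direction $N_0$ is added. Taking skew-Hermitian parts proves (a). ∎

### Step 5: Symmetry breaking and short chains

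For (b), we follow the argument of Ref. [1]. Necessity is immediate. For sufficiency, let $\mathfrak k=\mathfrak{su}(\mathcal H_+)\oplus\mathfrak{su}(\mathcal H_-)$, and let $\mathfrak m$ be the space of block off-diagonal skew-Hermitian operators.

As a representation of $\mathfrak k$, the space $\mathfrak m\cong\operatorname{Hom}(\mathcal H_-,\mathcal H_+)$ is complex irreducible and not self-dual. It is therefore irreducible over $\mathbb R$. Suppose that $iH_{\rm break}$ has a nonzero component in $\mathfrak m$. Commuting with a suitable element of $\mathfrak k$, and subtracting an element of $\mathfrak k$, yields a nonzero element of $\mathfrak m$. We then obtain all of $\mathfrak m$, and $\mathfrak m+[\mathfrak m,\mathfrak m]=\mathfrak{su}(\mathcal H)$.

For $L=4$ and $6$, direct substitution shows that $E$ and $F$ annihilate the states in Eq. (1). For $L=5$, the sector $\mathcal H_-$ consists of two states with one excitation and two with two excitations. The singular value decomposition of $E$ between them splits $\mathcal H_-$ into two invariant planes.

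In each case there is a nonzero invariant subspace $W$ properly contained in one sector, so (a) fails. A control supported on $W^\perp$ can couple the two sectors while preserving $W$, so (b) fails as well. ∎

## Appendix C: Compilation of quantum circuits

Here we prove Theorem 2. The proof uses Appendix A but not Appendix B.

Describe the word $m^{g_0}dm^{g_1}\cdots dm^{g_r}$ by its *spacings* $s_i=g_i+2$, which sum to $L+3$. The operator $E$ splits one spacing $s$ into $(x,y)$, with $x+y=s$ and $x,y\ge2$, in all possible ways. Call a word *sparse* if all its spacings are at least $8$.

**Proof sketch.** Step 1 builds operators that measure spacings. Step 2 uses them to select particular splittings. Steps 3 and 4 write the tape and apply the gates exactly, using finitely many elements of $\mathfrak g$. Step 5 converts these elements into pulses.

### Step 1: Measuring spacings

**Lemma 7.** *Let $a\ge3$ and $c=4a+2$. There is a Hermitian $\Lambda_a\in\mathfrak g$ for which every word not containing $d^a$ is an eigenvector, with eigenvalue*

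$$\sum_i\big(4(s_i-c)_++(s_i-c-1)_+\big).$$

*Proof.* Let $k=a-1\ge2$. Let $u\ne d$ be a word that begins and ends with $d$ and does not contain $m^3$. Lemma 1 gives

$$[T_k,\langle u\rangle]=\langle ud^k\rangle+\langle d^ku\rangle+\langle u'd^{k+1}\rangle+\langle d^{k+1}u''\rangle .$$

The third term is present only if $u=u'md$, and the fourth only if $u=dmu''$. Indeed, the first two terms come from the outer monomer of $\{md^k\}$. The other two arise when $mdm^{2k-1}$ or its reverse overlaps an end of $u$. No other overlap is possible.

Applying this formula twice gives

$$\begin{aligned}
[T_k,Y]&=\{dmmd^a\}+\{dmd^a\},\\
[T_k,[T_k,Y]]&=[T_{2k},Y]+2E_{2a}+2\langle d^ammd^a\rangle+4\langle d^amd^a\rangle .
\end{aligned}$$

Hence $Q=\langle d^ammd^a\rangle+2\langle d^amd^a\rangle$ lies in $\mathfrak g$. Put $\Lambda_a=[Q^\dagger,Q]$.

If $w$ does not contain $d^a$, then $Q^\dagger w=0$. Each word in $Qw$ has exactly two maximal runs of at least $a$ dimers. They lie on either side of the $m$ or $mm$ just written, so $Q^\dagger$ can only undo that writing. The eigenvalue is therefore the number of occurrences of $m^{4a+2}$ in $w$, plus four times the number of occurrences of $m^{4a+1}$. This is the stated sum. ∎

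### Step 2: Selecting a splitting

**Lemma 8.** *Let $k\ge8$ be an integer, and let $j\ge2k+8$ be a multiple of $4$. There is $S_{k,j}\in\mathfrak g$ such that $S_{k,j}$ and its adjoint preserve the span of sparse words. On sparse words, $S_{k,j}$ acts by*

$$s\longmapsto(k,s-k)+(s-k,k),$$

*summed over all spacings $s$ with $s-k\ge j-1$.*

*Proof.* Put $c=j-6=4a+2$. Neither a sparse word nor any word in its image under $E$ contains $d^3$, so Lemma 7 applies to all of them. Define

$$\omega_c=(x+y-c)_+-(x-c)_+-(y-c)_+=\max\{0,\min(c,x,y,x+y-c)\}.$$

A splitting into $(x,y)$ lowers $\Lambda_a$ by $4\omega_c+\omega_{c+1}$ and lowers $\Lambda_{a+1}$ by $4\omega_{c+4}+\omega_{c+5}$. Both amounts are integers in $[0,5c+21]$. Choose a real polynomial $f$ that equals $1$ at $-5k$ and vanishes at the other integers of $[-5c-21,0]$. Set

$$S_{k,j}=f(\operatorname{ad}_{\Lambda_a})\,f(\operatorname{ad}_{\Lambda_{a+1}})\,E .$$

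On sparse words, this keeps exactly the splittings for which both amounts equal $5k$.

For such a splitting, $\omega_c\le5k/4<c$. The sequence $\omega_c,\dots,\omega_{c+5}$ is then nonincreasing, and equality of the two amounts forces all six values to equal $k$. This means that $\min(x,y)=k$ and $\max(x,y)\ge c+5=j-1$. Conversely, these two conditions make all six values equal to $k$.

The selected splittings preserve sparseness. The adjoint is a similarly filtered version of $F$, and merging spacings also preserves sparseness. ∎

### Step 3: Writing the tape

The configurations below have one central spacing larger than $500$. All their other spacings are multiples of $4$ and at most $128$. Read the spacings on each side from the end of the chain toward the center. This gives two sequences, which we regard as stacks.

For the values $k\le120$ used below, $S_{k,256}$ splits only the central spacing. It acts as $\pi_k\otimes1+1\otimes\pi_k$, where $\pi_k$ appends $k$ to a stack. Since $\pi_k^\dagger\pi_k=1$,

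$$B_k:=[\pi_k,[\pi_k^\dagger,\pi_k]]=\pi_k(1-\pi_k\pi_k^\dagger).$$

If a stack $w$ does not end in $k$, then $B_k+B_k^\dagger$ exchanges $w$ and $(w,k)$. Evolution for time $\pi/2$ therefore appends exactly one $k$ to each stack, up to a phase.

Starting from the empty chain, $2n+1$ such evolutions write on each side the stack

$$(\underbrace{8,24,\ 8,24,\ \dots,\ 8,24}_{2n\text{ cells}},\ 120).$$

The central spacing is then at least $L+3-2(32n+120)\ge763$. The products occurring in $B_k$ shorten it by at most $240$, so the stack description holds throughout.

### Step 4: Moving the head and applying gates

The operators in this step also have the form $X\otimes1+1\otimes X$, so they generate unitaries $V\otimes V$. We describe one side.

Cell $i$ has a value $x_i\in\{0,1,2\}$. Its spacing is $8+4x_i$ for odd $i$ and $20+4x_i$ for even $i$. One further spacing, the *head*, sits before, between or after the cells. The total length is fixed, so the head has size

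$$120-4\Big(\sum_ix_i-n\Big).$$

Logical qubit $i$ with value $b$ is stored as $(x_{2i-1},x_{2i})=(b,1-b)$. Step 3 has prepared logical $|0^n\rangle$. We will always have $|\sum_ix_i-n|\le2$, so the head has size between $112$ and $128$.

**Lemma 9.** *Suppose the head is adjacent to cell $i$, and let $y\in\{n-2,n-1,n\}$ be the sum of the values of the other cells. Describe the side on which the head lies, together with $x_i$, by $\mathbb C^2\otimes\mathbb C^3$. For each of the three values of $y$ and each traceless Hermitian $3\times3$ matrix $h$, there are Hermitian elements of $\mathfrak g$ that act as $1\otimes h$ and as $\sigma^x\otimes h$ for that value, and as zero for the other two. They depend only on $h$, on $y-n$ and on the parity of $i$.*

*Proof.* On our configurations, $S_{k,j}-S_{k,j+4}$ is the rule

$$\tilde S_{k,j}:\ (k+j)\longmapsto(k,j)+(j,k).$$

Let $k,k',j$ be distinct. Apply Lemma 1 with spacings as letters. In $[\tilde S_{k',j}^\dagger,\tilde S_{k,j}]$, the only possible overlap is on the letter $j$. This commutator is therefore the rule

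$$(k',\,j+k)\longmapsto(j+k',\,k)\tag{C1}$$

plus its mirror image.

The sum $\sigma$ of the head and the spacing of cell $i$ depends only on $y-n$ and the parity of $i$, and it determines $y$. Take distinct $k,k'$ among the three spacings of cell $i$, and put $j=\sigma-k-k'$. Then $j\ge84$ and $k,k'\le28$, so Lemma 8 applies.

Rule (C1) must read the head and one of its neighbors. The neighbor other than cell $i$, if there is one, is the central spacing or a cell of the opposite parity, so it cannot be read. For the chosen $y$, the rule thus acts as $\sigma^x\otimes|k\rangle\langle k'|$. For the other values of $y$ it acts as zero.

Commutators of these operators give $1\otimes|k\rangle\langle k'|$ for all $k\neq k'$. They therefore generate $1\otimes\mathfrak{sl}_3$ and $\sigma^x\otimes\mathfrak{sl}_3$. Taking Hermitian parts completes the proof. ∎

Lemma 9 provides two operations. To move the head across a cell, evolve for time $\pi/2$ under $\sigma^x\otimes\operatorname{diag}(1,1,-2)$, summed over the three values of $y$. On cell values $0$ and $1$, this moves the head with a fixed phase. To apply $u\in U(2)$ to the values $0,1$ of a cell, conditioned on $y$, use $u\oplus(\det u)^{-1}\in SU(3)$.

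The logical gates are built as follows.

- **Unpacking qubit $i$.** At cell $2i$ we have $y=n-1+b_i$. Exchange the values $0,1$ of this cell when $y=n-1$. The two cells now hold $(b_i,0)$. The same operation packs the qubit again.
- **One-qubit gate.** Unpack qubit $i$. Apply the gate to cell $2i-1$, where $y=n-1$. Pack the qubit.
- **Controlled-$Z$ on $i,i'$.** Unpack qubit $i$. At cell $2i'-1$ we then have $y=n-1+b_i-b_{i'}$. Apply $\operatorname{diag}(1,-1)$ there when $y=n-1$. This gives the phase $(-1)^{b_ib_{i'}}$. Pack qubit $i$.

Each gate takes $O(n)$ evolutions, including head moves. At the end, return the head to its initial position. The excitation between cells $2i-1$ and $2i$ then sits at atom $32i-25+4b_i$, so atom $32i-21$ has occupation $b_i$.

We have thus produced the state of Theorem 2 exactly, with $O(nG)$ unitaries $e^{-iX}$. Each $X$ belongs to a fixed finite set of Hermitian elements of $\mathfrak g$.

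### Step 5: Conversion into pulses

The last lemma is a standard use of product formulas [14] and their local error bounds [15].

**Lemma 10.** *Fix a Hermitian $X\in\mathfrak g$ and an integer $p\ge1$. For $0<\delta<1$, the unitary $e^{-iX}$ can be approximated within $\delta$ in operator norm by $O((L/\delta)^{1/p})$ pulses. The implied constant depends only on $X$ and $p$.*

*Proof.* Write $-iX=\sum_{j\le q}Z_j$, where $Z_j$ is a real Lie polynomial in $iH_\Omega,iH_\Delta$ that is homogeneous of degree $j$. A free nilpotent Lie group is generated by the one-parameter subgroups of its generators. Hence, to any prescribed order in $s$, the operator $\exp(\pm s^jZ_j)$ agrees with a fixed product of pulses whose angles are proportional to $s$.

Insert these products into a Suzuki formula of order at least $p$ for $\sum_jZ_j$. The result is a product $V(t)$ of a fixed number of pulses, with angles of the form $\mathrm{const}\cdot t^{1/j}$, such that $V(t)=e^{-itX}+O(t^{p+1})$.

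To bound the dependence on $L$, put $t=s^{q!}$, $W(s)=e^{itX}V(t)$ and $\kappa=q!\,(p+1)-1$. Every factor of $W$ is the exponential of a monomial in $s$ times a fixed skew-Hermitian element of $\mathfrak g$. In $W^{-1}W'$, expand each conjugation by Taylor's formula with integral remainder, starting from the innermost one. This writes $W^{-1}W'$ as a polynomial of degree less than $\kappa$ plus a remainder.

For $0\le s\le1$, the remainder is bounded by $s^\kappa$ times a fixed sum of norms of nested commutators. Each commutator is a fixed combination of rules, and each rule has norm at most $L+1$. The polynomial vanishes, because $W^{-1}W'=O(s^\kappa)$ for each $L$. Integrating gives

$$\|V(t)-e^{-itX}\|\le CL\,t^{p+1}.$$

Now use $V(1/r)^r$ with $r=\lceil(CL/\delta)^{1/p}\rceil$. ∎

*Proof of Theorem 2.* Choose $p\ge1/\eta$. Apply Lemma 10 to each of the $O(nG)$ unitaries of Steps 3 and 4, with $\delta$ equal to $\varepsilon$ divided by their number. The errors add to at most $\varepsilon$, and the number of pulses is $O(nG\,(LnG/\varepsilon)^\eta)$. ∎
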